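# Sharp Sampling Thresholds for Exact LTI Koopman Models of Systems with Constant Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear time-invariant (LTI) Koopman models of continuous-time plants are usually identified at a single sampling time $h$. We ask what exactness of such a model implies about the plant. We consider complete systems $\dot x=f(x)+Gu$ under zero-order hold, with dictionaries that contain the coordinate maps. Let $\omega$ be the largest imaginary part of an eigenvalue of the linearization at an equilibrium. For $\omega h<\pi$, a directionally excitable plant with an exact model is affine, and this fails at $\omega h=\pi$. Our main result identifies a second threshold. If $f$ is analytic, the linearization is controllable, and $\omega h<4\pi/3$, then a plant with an exact model is locally linear after a special change of coordinates. For smooth, globally asymptotically stable plants with a controllable Hurwitz linearization, we obtain a global equivalence in the same range. The constant is optimal: at $\omega h=4\pi/3$, a stable quadratic plant has an exact sampled model, although no continuous-time LTI Koopman representation separates its states. If the nonlinear terms start at degree $d$, the optimal constant is $2\pi d/(d+1)$.

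## I. Introduction

Koopman methods replace a nonlinear state equation by linear equations for functions of the state. For control, lifted LTI models are particularly attractive, since they turn predictive control into convex optimization [1].

Exact models of this kind are rare. Heeg and Worthmann [2] proved that a continuous-time system with an LTI Koopman representation containing the coordinate maps is affine, provided that it satisfies a weak controllability condition called directional excitability. In discrete time, Shang, Haseli, Cortés, and Zheng [3] showed, for surjective dynamics, that such a representation confines all nonlinearity to the variables of an autonomous subsystem.

The usual application lies between these two results. The plant runs in continuous time, while the model describes its zero-order-hold discretization at one sampling time. The theorem in [2] does not apply, since it needs an identity for the generator. The theorem in [3] describes the sampled map, but not the vector field behind it. This raises the question: *can sampling give a plant an exact LTI Koopman model that the plant itself does not have?*

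We answer it for complete systems with constant input matrix. Suppose that the drift is analytic and that the linearization at an equilibrium is controllable, with highest frequency $\omega$. An exact sampled model containing the coordinate maps then has the following consequences.

| Range | Consequence for the plant |
|---|---|
| $\omega h<\pi$ | It is affine. |
| $\pi\le\omega h<4\pi/3$ | It need not be affine, but it is locally linear in other coordinates. |
| $\omega h=4\pi/3$ | It need not be linear in any coordinates or in any injective $\mathcal C^1$ lifting. |

The first line combines the sampling criterion of Kalman, Ho, and Narendra [4] with a propagation argument like the one in [2]. The other two lines are the main contribution. They concern the isolated sampling times at which the linearization loses controllability, so that sampling itself creates an autonomous subsystem in the sense of [3].

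The closest classical result is due to Arapostathis et al. [5]. They deduce state equivalence to a linear system from the same property of the discretization on an open set of sampling times. We use a single sampling time and do not assume that the sampled system is linearizable. Zeng et al. [6] give a Koopman-spectral condition for recovering an autonomous vector field from its sampled flow, which is a uniqueness question without inputs. Bracket conditions for linearization and for Koopman linearization in continuous time are found in [7] and [8]. Our proof follows Poincaré's normal-form scheme [9], and its convergence steps adapt ideas from [7], [10], [11]. The new ingredient is a solution of the homological equation in which a frequency bound replaces the usual nonresonance conditions.

Section II fixes the setting. Section III states the structure theorems, and Section IV shows that their constants are optimal. The main theorem is proved in the appendix.

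**Notation:** $D$ denotes the derivative, $\operatorname{ran}$ the range, and $i$ the imaginary unit. A map is *constant along* a subspace if its derivative vanishes on that subspace at every point.

## II. Problem Setting

We consider
$$\dot x=f(x)+Gu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with $f\in\mathcal C^1(\mathbb R^n,\mathbb R^n)$ and a constant matrix $G$ of full column rank. Throughout, the system is *complete*: for constant inputs, solutions exist for all $t\in\mathbb R$. Fix $h>0$, and let $\Phi_u$ be the time-$h$ flow for the constant input $u$. Each $\Phi_u$ is a diffeomorphism of $\mathbb R^n$.

The following is the definition from [3], applied to the sampled system.

**Definition 1 (Sampled LTI Koopman representation).** System (1) has a *sampled representation* at step $h$ if there are a linear space $\mathbb V\subset\mathcal C^1(\mathbb R^n)$ containing the coordinate maps and a linear map $\mathcal B:\mathbb V\to\mathbb R^m$ such that
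$$\psi\circ\Phi_u\in\mathbb V,\qquad \psi\circ\Phi_u=\psi\circ\Phi_0+\langle\mathcal B\psi,u\rangle$$
for all $\psi\in\mathbb V$ and $u\in\mathbb R^m$. The dimension of $\mathbb V$ may be infinite.

The next statement is a coordinate-free form of [3, Theorems 1 and 2]. We include a short proof.

**Proposition 1.** *A sampled representation exists if and only if there are a subspace $W\subset\mathbb R^n$ and linear maps $C:W\to W$ and $B:\mathbb R^m\to W$ such that $W=\sum_{k\ge0}\operatorname{ran}C^kB$ and*
$$\Phi_u(x+w)=\Phi_0(x)+Cw+Bu\qquad(x\in\mathbb R^n,\ w\in W,\ u\in\mathbb R^m).\tag{2}$$

*Proof.* The components of the iterates $\Phi_0^k$ belong to $\mathbb V$. Hence $\Phi_0^k(\Phi_u(x))=\Phi_0^{k+1}(x)+B_ku$ for constant matrices $B_k$. Apply $\Phi_0$ to this identity and use surjectivity of $\Phi_0^{k+1}$. This gives
$$\Phi_0(x+B_ku)=\Phi_0(x)+B_{k+1}u$$
for all $x,u,k$. On $W=\sum_k\operatorname{ran}B_k$, the map $Cw=\Phi_0(x+w)-\Phi_0(x)$ is therefore linear and independent of $x$, with $CB_k=B_{k+1}$. Take $B=B_0$.

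Conversely, let $\mathbb V$ consist of all $\psi\in\mathcal C^1(\mathbb R^n)$ for which $\psi(x+w)-\psi(x)$ is a linear function of $w\in W$ independent of $x$. By (2), this space satisfies Definition 1. ∎

If (1) has a controlled equilibrium, we translate state and input so that $f(0)=0$. This does not affect Definition 1. We then write
$$F=Df(0),\qquad A=e^{hF},\qquad \omega=\max_{\lambda\in\operatorname{spec}F}|\operatorname{Im}\lambda|,\qquad \Omega=\frac{2\pi}{h}.$$
Linearizing (2) gives $C=A|_W$ and
$$B=\int_0^he^{tF}G\,dt,\qquad W=\operatorname{ran}[B,AB,\dots,A^{n-1}B].\tag{3}$$
Whenever $f(0)=0$, we use (3) to define $B$ and $W$.

On the extended state $\hat x=(x,u)$, put
$$\hat F\hat x=(Fx+Gu,0),\qquad \hat A=e^{h\hat F},\qquad U=\{0\}\times\mathbb R^m,\qquad \hat W=W\times\mathbb R^m.$$
Since $\hat A\hat x=(Ax+Bu,u)$, the space $\hat W$ is the smallest $\hat A$-invariant subspace containing $U$.

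We use the following standard fact, which follows by Hermite interpolation of local inverses of the exponential.

**(L)** If no two eigenvalues of a matrix $N$ differ by a nonzero integer multiple of $i\Omega$, then $N$ is a polynomial in $e^{hN}$.

## III. On Sampled LTI Koopman Representations

We first give conditions under which the conclusion of [2] survives sampling. We then state the main theorem and derive a rank test from it.

**Assumption 1 (Directional excitability).** The only subspace that contains $\operatorname{ran}G$ and is invariant under every $Df(x)$ is $\mathbb R^n$.

This is equivalent to [2, Assumption 2], since a maximal family of the vectors constructed there spans the smallest such subspace.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Suppose that $f(0)=0$ and that no two elements of $\operatorname{spec}F\cup\{0\}$ differ by a nonzero integer multiple of $i\Omega$. This holds in particular if $\omega h<\pi$. Then a sampled representation exists if and only if $f$ is affine.*

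*(ii) If $f$ is not affine, there is $h_0>0$ such that no sampled representation exists for $0<h<h_0$. No equilibrium is needed here.*

*Proof.* (i) For affine $f$, the affine functions form a representation. Conversely, assume (2). A vector field is invariant under its own flow, so
$$f(\Phi_0(x)+Aw+Bu)+Gu=D\Phi_0(x)\big(f(x+w)+Gu\big).$$
Differentiation in $u$ and in $w\in W$ gives
$$Df(\Phi_0(x))B=(D\Phi_0(x)-I)G,\qquad Df(\Phi_0(x))Aw=D\Phi_0(x)Df(x)w.\tag{4}$$
These identities use only (2) and $f(0)=0$.

By (L), $\hat W$ is $\hat F$-invariant, and thus $\operatorname{ran}G\subset W$. Let $W'$ be the space of all $w\in W$ for which $Df(\cdot)w$ is constant with value in $W$. Recall that $\Phi_0$ is onto and that $D\Phi_0(x)=A$ on $W$. The first identity in (4) gives $\operatorname{ran}B\subset W'$, and the second gives $AW'\subset W'$. Hence $W'=W$. Assumption 1 now yields $W=\mathbb R^n$, so $Df$ is constant.

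(ii) Suppose that representations exist at steps $h_j\to0$. Mark the objects of Proposition 1 by a superscript $(j)$. Along a subsequence, $W^{(j)}$ converges to a subspace $W^\infty$. If $w_j\in W^{(j)}$ and $w_j\to w$, then
$$Df(x)w=\lim_j h_j^{-1}\big(D\Phi_0^{(j)}(x)-I\big)w_j=\lim_j h_j^{-1}\big(C^{(j)}-I\big)w_j.$$
This limit lies in $W^\infty$ and is independent of $x$. Moreover, $B^{(j)}/h_j\to G$, so $\operatorname{ran}G\subset W^\infty$. Thus $W^\infty=\mathbb R^n$ and $f$ is affine. ∎

At the sampling times excluded in (i), $W$ may fail to contain the input directions. The relevant subspace is then
$$Z=W+\operatorname{ran}G.$$

**Definition 2 (Adapted coordinates).** A $\mathcal C^1$ diffeomorphism $S$ between neighborhoods of the origin is *adapted* if
$$S(0)=0,\qquad DS(0)=I,\qquad DS(x)v=v\quad\text{for all }x\text{ and all }v\in Z.$$
It is an *adapted linearization* if, in addition, $DS(x)f(x)=FS(x)$.

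For an adapted linearization, $\xi=S(x)$ satisfies $\dot\xi=F\xi+Gu$ for arbitrary input signals.

**Theorem 2.** *Let $(F,G)$ be controllable, let $f(x)=Fx+O(\|x\|^d)$ for an integer $d\ge2$, and suppose that*
$$\omega h<\frac{2\pi d}{d+1}.\tag{5}$$

*(i) If $f$ is real analytic and a sampled representation exists, then there is an analytic adapted linearization near the origin.*

*(ii) Let $f\in\mathcal C^\infty$, let $F$ be Hurwitz, and let the origin be globally asymptotically stable for $u=0$. Then a sampled representation exists if and only if there is an adapted linearization that maps $\mathbb R^n$ onto $\mathbb R^n$.*

One can always take $d=2$, which gives the bound $4\pi/3$. For odd drifts, $d=3$ gives $3\pi/2$. The matrix $F$ may have Jordan blocks and resonant eigenvalues. The proof is in the appendix.

**Remark 1.** The functions $1,S_1,\dots,S_n$ span a continuous-time LTI Koopman representation with nonlinear state recovery, as in [2, Remark 1]. Under the hypotheses of Theorem 2, a plant with a sampled representation thus already has a continuous-time one, at least locally. Sampling only makes it possible to recover the state linearly.

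The linear data also decide whether any nonlinear plant of this kind exists.

**Proposition 2.** *Let $(F,G)$ be controllable and $\omega h<4\pi/3$. There is a non-affine analytic system (1) with $f(0)=0$, $Df(0)=F$, and a sampled representation if and only if*
$$\operatorname{rank}[G,B,AB,\dots,A^{n-1}B]<n.$$
*In that case, $f$ can be chosen polynomial and $\mathbb V$ finite dimensional.*

*Proof.* If the rank is $n$, then $Z=\mathbb R^n$, and every adapted map is the identity near $0$. Theorem 2(i) and analyticity give $f(x)=Fx$.

Otherwise, choose a nonzero linear functional $\ell$ vanishing on $Z$ and a column $g$ of $G$. The map $S(x)=x-\ell(x)^2g$ is adapted, with inverse $\xi\mapsto\xi+\ell(\xi)^2g$. The polynomial drift $f=(DS)^{-1}FS$ defines a complete system conjugate to the linear one. Its quadratic part is
$$2\ell(x)\ell(Fx)g-\ell(x)^2Fg.$$
If this vanished identically, $\ker\ell$ would be $F$-invariant, contradicting controllability.

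For $\mathbb V$, take the span of the affine functions of $\xi=S(x)$ and the quadratic forms in $\xi$ that are constant along $W$. This space satisfies Definition 1, because $\xi^+=A\xi+Bu$ and $x=\xi+\ell(\xi)^2g$. ∎

## IV. Nonlinearities Hidden by Sampling

This section shows that the constants above are optimal and that two of the hypotheses cannot be dropped. We identify $\mathbb C$ with $\mathbb R^2$. The input is a real scalar in all examples.

**Example 1 (The constant $\pi$).** Let $h=\pi$ and
$$\dot y_j=(-j+i)(y_j+u),\qquad y_j\in\mathbb C,\quad j=1,2.\tag{6}$$
The four eigenvalues are distinct and the input reaches every mode, so (6) is controllable. Here $\omega=1$. The space $W$ consists of the vectors with real $y_1,y_2$, and $\ell=\operatorname{Im}(y_1-y_2)$ vanishes on $Z$. Proposition 2 yields a non-affine plant with a sampled representation at $\omega h=\pi$. It is directionally excitable because its linearization is controllable.

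To exclude all continuous-time liftings, we use the curvature of $f$ along the input. This quantity appears in the bias analysis of [2] and is one of the brackets in [7].

Call a linear space $\mathbb V\subset\mathcal C^1(O)$ a *continuous-time representation* on an open set $O$ if, for every $\psi\in\mathbb V$, we have $D\psi\,f\in\mathbb V$ and $D\psi\,G$ is constant. Every space satisfying [2, Definition 1] has these properties. We do not require the coordinate maps.

**Proposition 3.** *Let $f$ be smooth, and let $D^2f(x^0)[g,g]\ne0$ for some $x^0\in O$ and $g\in\operatorname{ran}G$. Then no continuous-time representation separates the points of $O$. In particular, no $\mathcal C^1$ change of coordinates on $O$ makes (1) affine.*

*Proof.* For $\psi\in\mathbb V$ and small $s$, we have $\psi(x+sg)=\psi(x)+cs$ with a constant $c$. Hence $D\psi(x+sg)=D\psi(x)$. Since $D\psi\,f\in\mathbb V$, the function $s\mapsto D\psi(x)f(x+sg)$ is also affine. Therefore $D\psi(x)D^2f(x)[g,g]=0$.

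Every $\psi\in\mathbb V$ is thus constant on the nonconstant integral curve of $D^2f[g,g]$ through $x^0$. For the last claim, the new coordinates and the constant function would span a separating representation. ∎

**Theorem 3.** *For every $d\ge2$, there are a single-input system (1) on $\mathbb R^8$ and a step $h$ with $\omega h=2\pi d/(d+1)$ such that:*

*(i) $f(x)-Fx$ is a homogeneous polynomial of degree $d$, the pair $(F,G)$ is controllable, $F$ is Hurwitz, and the origin is globally asymptotically stable for $u=0$;*

*(ii) there is a sampled representation of dimension $11$;*

*(iii) no continuous-time representation separates the points of any neighborhood of the origin.*

*Proof.* Let $\Omega=d+1$, $h=2\pi/\Omega$, and
$$\lambda_1=-1+i,\quad\lambda_2=-1-di,\quad\lambda_3=-2-di,\quad\mu=-(d+1)+di.$$
With $\eta=y_1-y_2$, consider the system on $\mathbb C^4$ given by
$$\dot y_j=\lambda_j(y_j+u)\quad(j=1,2,3),\qquad \dot z=\mu z+u+q(y),$$
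$$q(y)=d\,\eta^{d-1}(\lambda_1y_1-\lambda_2y_2-i\Omega y_3)-\mu\eta^d.$$

(i) The eight eigenvalues are distinct and have negative real parts. The input reaches every mode, and $\omega=d$. Completeness and global asymptotic stability follow from the cascade form.

(ii) Since $\lambda_1-\lambda_2=i\Omega$, the variable $\zeta=z-\eta^d$ satisfies
$$\dot\zeta=\mu\zeta+u-id\,\Omega\,\eta^{d-1}(y_3+u).$$
For constant $u$, we have $y_j(t)+u=c_je^{\lambda_jt}$ with constants $c_j$. Moreover, $(d-1)\lambda_1+\lambda_3-\mu=-i\Omega$. Thus
$$e^{-\mu t}\eta(t)^{d-1}(y_3(t)+u)=c_3e^{-i\Omega t}\big(c_1-c_2e^{-i\Omega t}\big)^{d-1}.$$
The right-hand side has integral zero over $[0,h]$. One sampling step therefore gives
$$y_j^+=e^{\lambda_jh}(y_j+u)-u,\qquad \zeta^+=e^{\mu h}\zeta+\frac{e^{\mu h}-1}{\mu}u,\qquad(\eta^d)^+=e^{d\lambda_1h}\eta^d.$$
The constant function and the real and imaginary parts of $y_1,y_2,y_3,z,\eta^d$ span a sampled representation.

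(iii) The input vector is $g=(\lambda_1,\lambda_2,\lambda_3,1)$. Using $\lambda_1+\lambda_2-\lambda_3=i$, we find
$$q(\lambda_1,\lambda_2,\lambda_3)=(i\Omega)^d(di-\mu)=(d+1)(i\Omega)^d\ne0.$$
By homogeneity, the $z$-component of $D^2f(sg)[g,g]$ is $d(d-1)s^{d-2}$ times this number. Proposition 3 applies with any sufficiently small $s\ne0$. ∎

For $d=2$, the construction explains the constant. The aliased variable $\eta$ carries the frequencies $\Omega-\omega$ and $-\omega$. It is multiplied by a mode of frequency $-\omega$ and drives a mode of frequency $\omega$. The two frequency mismatches are $\Omega-3\omega$ and $-3\omega$. For $\omega\ge\Omega/2$, they first become nonzero multiples of $\Omega$ when $3\omega=2\Omega$.

**Example 2 (Directional excitability does not suffice in Theorem 2).** Keep (6), $h=\pi$, and $\ell=\operatorname{Im}(y_1-y_2)$. Append the states $\zeta\in\mathbb C$ and $z\in\mathbb R$ with
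$$\dot\zeta=(-1+i)\zeta,\qquad\dot z=-6z+u+(\operatorname{Im}y_1)^2\operatorname{Re}(\zeta^4).$$
Use $(y,v,z)$ as the state, where $v=\zeta+\ell^2$. Since $\dot\ell$ does not involve $u$, this is a complete polynomial system of the form (1), with $\omega h=\pi$.

For constant $u$, the nonlinear term in $\dot z$, multiplied by $e^{6t}$, contains only the frequencies $\pm2,\pm4,\pm6$. It therefore drops out of the sampled map. The affine functions and the products $\operatorname{Im}y_j\operatorname{Im}y_k$ span a sampled representation.

An $F$-invariant subspace containing the input vector $g$ contains all $(y,z)$-directions. If it is invariant under every $Df(x)$, it also contains a nonzero vector of the $v$-plane, because $\operatorname{Im}\dot v=\operatorname{Im}((-1+i)v)-\ell^2$. It then contains that whole plane. So Assumption 1 holds.

However, the $z$-component of $D^2f[g,g]$ is $2\operatorname{Re}(\zeta^4)$. By Proposition 3, the plant is not linearizable near the origin.

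**Example 3 (The form (1) must be assumed).** In continuous time, the form (1) follows from the existence of a representation containing the coordinate maps [2, Proposition 1]. This implication fails after sampling. For $k\ge2$ and $h=2\pi/k$, the system
$$\dot y=i(y+u),\qquad\dot z=u+\operatorname{Re}\big((y+u)^k\big)$$
on $\mathbb C\times\mathbb R$ has a controllable linearization and a linear sampled map. It is not affine in $u$, although $\omega h=2\pi/k$ can be arbitrarily small.

## V. Conclusion

For complete analytic plants with constant input matrix and controllable linearization, exact sampled LTI Koopman models containing the state obey two sharp thresholds. Below $\omega h=\pi$, the plant is affine. Below $\omega h=4\pi/3$, it is locally linear in adapted coordinates. At $4\pi/3$, exact prediction at all sampling instants no longer implies that a separating continuous-time LTI lifting exists.

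We have not classified the plants beyond the second threshold. We also leave open whether analyticity can be removed from Theorem 2(i) without assuming stability.

## Appendix

**Proof of Theorem 2.** We remove the Taylor terms of $f$ degree by degree (Lemmas 1–4) and then pass to the limit. Throughout, $(F,G)$ is controllable. Condition (5) implies $\omega<\Omega$ and
$$(k+1)\omega<k\Omega\qquad\text{for every }k\ge d.\tag{7}$$
In Lemmas 1–3, all spaces and polynomial maps are complexified.

Let $H=\mathbb C^{n+m}/\hat W$, with quotient map $P$. Let $\Pi$ be the spectral projection of $\hat F$ for the eigenvalues with negative imaginary part. Put
$$a=P(I-\Pi)\hat x,\qquad b=P\Pi\hat x,\qquad\eta=P\hat x=a+b.$$
The first lemma splits the autonomous part of the sampled system into two aliased components.

**Lemma 1.** *The map $\hat x\mapsto(a,b)$ is onto $H\times H$, and it maps $\hat W$ onto $\{a+b=0\}$. Its kernel $K$ is an $\hat F$-invariant subspace of $\hat W$. There is an operator $N_H$ on $H$ such that $e^{t\hat F}$ induces*
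$$(a,b)\mapsto\big(e^{tN_H}a,\ e^{-i\Omega t}e^{tN_H}b\big).\tag{8}$$
*Every eigenvalue $\nu$ of $N_H$ satisfies $\Omega-\omega\le\operatorname{Im}\nu\le\omega$.*

*Proof.* Set $N=\hat F+i\Omega\Pi$. Then $e^{hN}=\hat A$, and the eigenvalues of $N$ have imaginary parts in $[0,\Omega)$. By (L), $N$ preserves $\hat W$, so it induces an operator $N_H$ on $H$. The identity
$$e^{t\hat F}=e^{tN}\big(I-\Pi+e^{-i\Omega t}\Pi\big)$$
gives (8) and the invariance of $K$. Also $K\subset\hat W$, since $\eta=a+b$.

The space $\hat W+\Pi\hat W$ contains $U$ and is invariant under $N$ and $\Pi$, hence under $\hat F$. By controllability, it is the whole space. Thus $P\Pi\hat W=H$, which means that $\hat W$ maps onto $\{a+b=0\}$. Since $P$ is onto, so is $\hat x\mapsto(a,b)$.

By (8), both $\nu$ and $\nu-i\Omega$ are then eigenvalues of $\hat F$. This gives the bounds. ∎

Next, we show that averaging over one step cannot annihilate a nonzero polynomial in $\eta$ if the weights have small enough frequencies.

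**Lemma 2.** *Let $r\ge0$. Let $M$ be an operator on a finite-dimensional space $E$ whose eigenvalues $\mu$ satisfy*
$$|\operatorname{Im}\mu|<\Omega+r(\Omega-\omega).$$
*For a homogeneous polynomial $p:H\to E$ of degree $r$, set*
$$\mathcal I(a,b)=\int_0^he^{-tM}p\big(e^{tN_H}(a+e^{-i\Omega t}b)\big)\,dt.$$
*If $\mathcal I=0$, or if $r\ge1$ and $\mathcal I$ depends only on $a+b$, then $p=0$.*

*Proof.* On the homogeneous polynomials of degree $r$, define $(\mathcal Np)(\eta)=Dp(\eta)N_H\eta-Mp(\eta)$. Then $e^{t\mathcal N}p=e^{-tM}p\circ e^{tN_H}$. With
$$p_j=\int_0^he^{t(\mathcal N-ij\Omega)}p\,dt,$$
homogeneity gives
$$\mathcal I(a,sa)=\sum_{j=0}^r\binom rj s^jp_j(a)\qquad(s\in\mathbb C).$$
If $\mathcal I=0$, then $p_0=\dots=p_r=0$. In the second case, $\mathcal I(a,sa)=(1+s)^rp_0(a)$, so $p_0=\dots=p_r$. Subtracting the identities
$$(\mathcal N-ij\Omega)p_j=(e^{h\mathcal N}-I)p\qquad(j=0,1)$$
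shows that this common value is again zero.

Suppose that $p\ne0$. The common kernel of the maps $p\mapsto p_j$, $0\le j\le r$, is then nonzero and $\mathcal N$-invariant. It contains an eigenvector of $\mathcal N$, whose eigenvalue $\rho$ satisfies
$$\int_0^he^{t(\rho-ij\Omega)}\,dt=0\qquad(0\le j\le r).\tag{9}$$
The case $j=0$ gives $\rho=il\Omega$ for an integer $l$.

Every eigenvalue of $\mathcal N$ has the form $\nu_1+\dots+\nu_r-\mu$, with $\nu_j\in\operatorname{spec}N_H$ and $\mu\in\operatorname{spec}M$. Lemma 1 and the hypothesis therefore give $-\Omega<\operatorname{Im}\rho<(r+1)\Omega$. Hence $0\le l\le r$. For $j=l$, the integral in (9) equals $h$, a contradiction. ∎

For polynomials $X:\mathbb C^{n+m}\to\mathbb C^n$, define
$$(\mathcal DX)(\hat x)=DX(\hat x)\hat F\hat x-FX(\hat x),$$
so that $e^{t\mathcal D}X=e^{-tF}X\circ e^{t\hat F}$. We regard functions of $x$ as functions of $\hat x$ that are constant along $U$. The next lemma solves the homological equation.

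**Lemma 3.** *Let $k\ge2$ and $(k+1)\omega<k\Omega$. Let $Q:\mathbb R^n\to\mathbb R^n$ be a homogeneous polynomial of degree $k$. Suppose that*
$$R=\int_0^he^{t\mathcal D}Q\,dt$$
*is constant along $\hat W$. Then*
$$Q(x)=D\gamma(x)Fx-F\gamma(x)$$
*for a real homogeneous polynomial $\gamma$ of degree $k$ that is constant along $Z$.*

*Proof. Step 1: $Q$ is affine along $\hat W$.* We have $(e^{h\mathcal D}-I)Q=\mathcal DR$, and $\mathcal DR$ is affine on every translate of $\hat W$. Consequently,
$$D^2Q(\hat A\hat x)[\hat Aw,\hat Aw']=A\,D^2Q(\hat x)[w,w']\qquad(w,w'\in\hat W).$$
Consider the space of all $w\in\hat W$ such that $D^2Q(\hat x)[w,w']=0$ for all $\hat x$ and all $w'\in\hat W$. It contains $U$. It is $\hat A$-invariant, because $\hat A$ is invertible and $\hat A\hat W=\hat W$. Hence it equals $\hat W$. In particular, $DQ(\hat x)|_{\hat W}$ depends only on $\eta$.

*Step 2: $Q$ is constant along $K$.* By Step 1, $p(\eta)=DQ(\hat x)|_K$ defines a homogeneous polynomial of degree $k-1$ with values in $\operatorname{Hom}(K,\mathbb C^n)$. Differentiating $R$ along $K\subset\hat W$ gives
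$$0=\int_0^he^{-tF}\,p\big(e^{tN_H}(a+e^{-i\Omega t}b)\big)\,e^{t\hat F}|_K\,dt.$$
This is the integral of Lemma 2 for the operator $MX=FX-X\hat F|_K$. Its eigenvalues satisfy
$$|\operatorname{Im}\mu|\le2\omega<\Omega+(k-1)(\Omega-\omega),$$
where the last inequality is equivalent to $(k+1)\omega<k\Omega$. Thus $p=0$.

By Lemma 1, $Q$ is now a polynomial in $(a,b)$ that is affine along $\{a+b=0\}$. We can therefore write
$$Q=q(\eta)+\alpha(\eta)b,$$
where $q$ is homogeneous of degree $k$ and $\alpha:H\to\operatorname{Hom}(H,\mathbb C^n)$ is homogeneous of degree $k-1$.

*Step 3: the one-form $\alpha$ is closed.* For $v,v'\in H$, consider the differential operator
$$\partial_{(v,0)}\partial_{(0,v')}-\partial_{(v',0)}\partial_{(0,v)}$$
on $H\times H$. It annihilates every polynomial in $a+b$, and in particular $R$. Applied to $Q$, it gives
$$\beta(\eta)[v,v']=(D\alpha(\eta)v)v'-(D\alpha(\eta)v')v,$$
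which is homogeneous of degree $k-2$ in $\eta$. By (8) and the chain rule,
$$0=\int_0^he^{-i\Omega t}e^{-tF}\beta\big(e^{tN_H}(a+e^{-i\Omega t}b)\big)\big[e^{tN_H}v,e^{tN_H}v'\big]\,dt.$$
This is the integral of Lemma 2 for an operator $M$ on the alternating bilinear maps $H\times H\to\mathbb C^n$. Its eigenvalues have the form $\mu=\lambda+i\Omega-\nu-\nu'$, with $\lambda\in\operatorname{spec}F$ and $\nu,\nu'\in\operatorname{spec}N_H$. By Lemma 1,
$$|\operatorname{Im}\mu|\le3\omega-\Omega<\Omega+(k-2)(\Omega-\omega).$$
The last inequality is again equivalent to $(k+1)\omega<k\Omega$. Hence $\beta=0$.

*Step 4: the remainder vanishes.* Since $\alpha$ is closed, there is a homogeneous polynomial $\Gamma:H\to\mathbb C^n$ of degree $k$ with $-i\Omega\,D\Gamma=\alpha$. Put $\gamma=\Gamma\circ P$. By (8), $P\hat F\hat x=N_H\eta-i\Omega b$, and so
$$\mathcal D\gamma=D\Gamma(\eta)N_H\eta-F\Gamma(\eta)+\alpha(\eta)b.$$
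Thus $Q-\mathcal D\gamma$ depends only on $\eta$. The same is true of
$$\int_0^he^{t\mathcal D}(Q-\mathcal D\gamma)\,dt=R-(e^{h\mathcal D}-I)\gamma.$$
The second case of Lemma 2, with $M=F$ and $r=k$, gives $Q=\mathcal D\gamma$.

By construction, $\gamma$ is independent of $u$ and constant along $W$. The identity just proved reads
$$Q(x)=D\gamma(x)(Fx+Gu)-F\gamma(x).$$
Its left-hand side is independent of $u$, so $D\gamma\,G=0$. Hence $\gamma$ is constant along $Z$. Since $Q$, $F$, and $Z$ are real, we may replace the coefficients of $\gamma$ by their real parts. ∎

**Lemma 4.** *Let $f$ be smooth with $f(x)=Fx+O(\|x\|^d)$. Let (5) hold, and suppose that a sampled representation exists. For every $k\ge d$, there is a polynomial map $S_k$, adapted near $0$, such that the system in the coordinates $\xi=S_k(x)$ has input matrix $G$ and drift $F\xi+O(\|\xi\|^k)$.*

*Proof.* By (2), the derivative of $(x,u)\mapsto\Phi_u(x)$ in a direction $(w,v)\in\hat W$ equals $Aw+Bv\in W$. Adapted changes of coordinates preserve this property near the origin. They also preserve $F$ and $G$, and their compositions are adapted.

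Start with $S_d=\mathrm{id}$. Suppose that, in the current coordinates, the drift is $Fx+Q(x)+O(\|x\|^{k+1})$, with $Q$ homogeneous of degree $k$. Variation of constants gives
$$\Phi_u(x)=Ax+Bu+A\int_0^h(e^{t\mathcal D}Q)(\hat x)\,dt+O(\|\hat x\|^{k+1}).$$
The integral is therefore constant along $\hat W$. By (7), Lemma 3 provides $\gamma$. The adapted change $\xi=x-\gamma(x)$ replaces $Q$ by $Q-D\gamma\,Fx+F\gamma=0$, which completes the induction. ∎

It remains to pass from these approximate linearizations to an exact one.

**Proof of Theorem 2.** (i) For each column $g$ of $G$, define the analytic vector fields
$$Y_{g,0}=g,\qquad Y_{g,j+1}=Df\,Y_{g,j}-DY_{g,j}\,f.$$
They are iterated Lie brackets, so they can be computed in the coordinates of Lemma 4. Induction on $j$ gives
$$DS_k(x)Y_{g,j}(x)=F^jg+O(\|x\|^{k-1}).$$
Choose $n$ pairs $(g,j)$ for which the vectors $F^jg$ form an invertible matrix $T$. Let $Y(x)$ be the matrix of the corresponding vector fields, so that $Y(0)=T$. Then $J=TY^{-1}$ is analytic near $0$, and
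$$J-DS_k=O(\|x\|^{k-1})\qquad\text{for every }k\ge d.$$

The rows of $DS_k$ are closed one-forms, and $DS_kv=v$ for $v\in Z$. The same identities hold for $J$ to infinite order at $0$, hence on a ball by analyticity. Therefore $J=DS$ for an analytic adapted map $S$, and $S-S_k=O(\|x\|^k)$. It follows that the analytic map $DS\,f-FS$ is $O(\|x\|^k)$ for every $k$. So it vanishes.

(ii) If $S$ is a global adapted linearization, then $\Phi_u(x)=S^{-1}(AS(x)+Bu)$. Both $S$ and $S^{-1}$ commute with translations in $W$. This gives (2), and Proposition 1 yields a sampled representation.

Conversely, suppose that a sampled representation exists. Let $\varphi_t$ be the flow of $f$. By the stability assumptions, there are $c,c'>0$ such that, for $t\ge0$ and $x$ in any fixed compact set,
$$\|\varphi_t(x)\|\le Le^{-ct}\|x\|,\qquad\|D\varphi_t(x)\|\le Le^{-ct},\qquad\|e^{-tF}\|\le Le^{c't}.$$
Only $L$ depends on the compact set. Fix $k\ge d$ with $(k-1)c>c'$.

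By Lemma 4, the smooth map $r_k=DS_k\,f-FS_k$ satisfies $r_k=O(\|x\|^k)$ and $Dr_k=O(\|x\|^{k-1})$. Hence
$$S(x)=\lim_{t\to\infty}e^{-tF}S_k(\varphi_t(x))=S_k(x)+\int_0^\infty e^{-tF}r_k(\varphi_t(x))\,dt$$
converges in $\mathcal C^1$ on compact sets, with $S(0)=0$ and $DS-DS_k=O(\|x\|^{k-1})$. Moreover, $S\circ\varphi_t=e^{tF}S$, and thus $DS\,f=FS$.

Since $DS(0)=I$, the map $S$ is a diffeomorphism near $0$. Both $\varphi_t$ and $e^{tF}$ are diffeomorphisms of $\mathbb R^n$, and they carry every point to $0$ as $t\to\infty$. The identity $S=e^{-tF}S\circ\varphi_t$ therefore makes $S$ a diffeomorphism of $\mathbb R^n$ onto itself.

We finally show that $S$ is adapted. For $w\in W$, identity (2) gives
$$DS(x)w=\lim_{j\to\infty}A^{-j}DS_k(\Phi_0^j(x))A^jw=w.$$
Here we used that the polynomial identity $DS_kv=v$, $v\in Z$, holds on all of $\mathbb R^n$. Consequently, $S(x+w)=S(x)+w$ and $DS(x)f(x+w)=F(S(x)+w)$. Differentiation in $w$ yields
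$$DS(x)Df(x)w=Fw\qquad(w\in W).$$
Multiplying the first identity in (4) by $DS(\Phi_0(x))$ now gives
$$FB=A\,DS(x)G-DS(\Phi_0(x))G.$$
Since $FB=(A-I)G$, the function $\Delta=DS\,G-G$ satisfies $\Delta\circ\Phi_0=A\Delta$. Also $\Delta=O(\|x\|^{k-1})$, because $DS_kG=G$. Therefore
$$\Delta(x)=A^{-j}\Delta(\Phi_0^j(x))=O\big(e^{(c'-(k-1)c)jh}\big)\to0\qquad(j\to\infty).$$
Thus $DS\,G=G$, and $S$ is a global adapted linearization. ∎
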